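# The Dynamic Inverse Wulff Problem for Smooth Uniformly Convex Shapes: Existence, Short-Time Uniqueness and Nonuniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to recover the anisotropy of a moving crystal from two of its shapes. The boundary moves with inward normal velocity $V=\beta(\nu)(\kappa_\sigma+f)$. The smooth elliptic surface energy $\sigma$ and the constant $f$ are given, and the mobility $\beta$ is unknown. For $f\ge0$ we prove that any two strictly nested, smooth, uniformly convex bodies in $\mathbb R^n$ are the initial and final states of such a motion, with a smooth positive $\beta$. The same holds for growth ($f<0$) if $\kappa_\sigma+f<0$ on both bodies. For controlled data and a short observation time, the mobility is unique and Lipschitz stable, with no a priori bound imposed on it. In general it is not unique: two different smooth anisotropies can carry the same convex plane curve to the same final curve in the same time. As an application, any two strictly nested smooth ovals of positive curvature are joined by the curve shortening flow of some, possibly nonsymmetric, Finsler metric.

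## 1. Introduction

Wulff's construction [19] assigns to a surface energy density $\sigma$ the equilibrium shape $W_\sigma$ of a crystal. Away from equilibrium, a basic model moves the boundary of the crystal with the inward normal velocity

$$V=\beta(\nu)\,(\kappa_\sigma+f).\tag{1}$$

Here $\nu$ is the outer unit normal, $\kappa_\sigma$ is the anisotropic mean curvature, $f$ is a constant driving force and $\beta>0$ is the mobility. The choice $\beta=\sigma$, $f=0$ gives motion by curvature in the Finsler geometry of Bellettini and Paolini [2]. The direct problem has a general well-posedness theory (cf. [5]).

Any use of (1) requires knowledge of the anisotropy. Motivated by this, Ševčovič and Trnovská [17] posed the inverse Wulff problem. Given one benchmark curve in the plane, they find by semidefinite programming the anisotropy that minimizes its anisoperimetric ratio. This is an equilibrium criterion. One smooth shape cannot identify a law of motion, because it can serve as the initial state for every such law. At least two shapes are needed.

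The purpose of this paper is to study the resulting *dynamic inverse Wulff problem*:

> Given $\sigma$, $f$, a time $T>0$ and convex bodies $K_0,K_1\subset\mathbb R^n$, find $\beta$ such that (1) carries $K_0$ to $K_1$ in time $T$.

In the plane with $f=0$, the motion depends only on the product $\beta(\sigma+\sigma'')$, so the whole anisotropy of the law is being sought. All our data are smooth and uniformly convex.

We show that the problem is always solvable under the natural necessary conditions. For $f\ge0$ it is enough that $K_1\subset\operatorname{int}K_0$. If $\kappa_\sigma+f<0$ on both bodies, it is enough that $K_0\subset\operatorname{int}K_1$. No closeness or symmetry is assumed, and the dimension is arbitrary (Theorem 5.1). For example, mean curvature flow with a suitable mobility turns a ball into any prescribed smooth uniformly convex body in its interior. For controlled data and short observation times the solution is unique and stable (Theorem 4.1). Without a restriction on the time, uniqueness fails even for centrally symmetric plane curves (Theorem 6.1).

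The closest geometric results concern homothetic shapes. Gage [8] and Gage and Li [9] related planar anisotropies to their self-similarly shrinking curves. Yagisita [20] found an anisotropy with more than one such curve. That is nonuniqueness of the shape, whereas ours is nonuniqueness of the anisotropy.

Analytically, our problem is a coefficient problem with final overdetermination. For linear equations see Isakov [13] and Choulli and Yamamoto [6]. For recovery of a nonlinear diffusion coefficient see Kaltenbacher and Rundell [14]. From this literature we take the idea of obtaining a fixed point equation by evaluating the differential equation at the final time. We know of no earlier solvability theorem for (1) with general pairs of shapes. The main new step is an a priori estimate of $\beta$ in terms of the data alone. It combines the Harnack inequality of Hamilton [12] and Andrews [1] with a Liouville argument that runs backward from the final time.

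The plan is the following. Section 2 fixes the notation, and Section 3 contains the a priori estimates. Section 4 treats short observation times. In Section 5 we prove existence and apply it to planar Finsler metrics. Section 6 constructs the example of nonuniqueness. Two computations are deferred to the Appendix.

## 2. Preliminaries and notations

### 2.1. Parameterization by the support function

Let $n\ge2$, $d=n-1$, and let $\mathbb S\subset\mathbb R^n$ be the unit sphere. For a function $h$ on $\mathbb S$ put $r[h]=\nabla^2h+hI$. We call $h$ *regular* if it is $C^\infty$ and $r[h]>0$. Regular functions are the support functions of smooth uniformly convex bodies, which we also call regular. The eigenvalues of $r[h]$ are the principal radii of curvature. We refer to [16] for standard facts on convex bodies.

Fix a regular $\sigma$ and a number $f$. With $\Sigma=r[\sigma]$ we have

$$\kappa_\sigma=F(r[h]),\qquad F(r)=\operatorname{tr}(\Sigma r^{-1}).$$

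The function $F$ is convex on positive definite matrices. If $k_0$ is the support function of $K_0$, then (1) reads

$$h_t=-\beta\,(F(r[h])+f),\qquad h(0)=k_0.\tag{2}$$

Solutions of (2) are understood to be classical, with $r=r[h]>0$ on $\mathbb S\times[0,T]$. The linearization of the right-hand side is

$$\mathcal Lw=\operatorname{tr}(a\,r[w]),\qquad a=\beta\,r^{-1}\Sigma r^{-1}.$$

Hölder spaces of time-dependent functions are the parabolic ones. We write $\|\cdot\|_{m+\alpha;\rho}$ for the $C^{m+\alpha}$ norm computed after dividing lengths by $\rho$ and time by $\rho^2$.

We use the following standard consequences of Schauder theory [15] and the implicit function theorem. Let $k_0$ be regular and $0<\alpha<1$. For positive $\beta\in C^{2+\alpha}$, problem (2) has a unique solution for a short time. The set of $\beta$ for which it exists on $[0,T]$ is open, and on this set $h\in C^{4+\alpha}$ depends smoothly on $\beta$. If $\beta\in C^{m+\alpha}$ with $m\ge2$, then $h\in C^{m+2+\alpha}$.

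### 2.2. Admissible data

**Definition 2.1.** A pair $(k_0,k_1)$ of regular functions is *admissible* in either of the following cases.

- **(S)** (shrinking) $f\ge0$ and $k_1<k_0$.
- **(G)** (growth) $k_1>k_0$ and $F(r[k_i])+f<0$ for $i=0,1$.

A *solution for the data* $(k_0,k_1,T)$ is a positive function $\beta$, of class $C^{2+\alpha}$ for some $\alpha>0$, for which (2) is solvable on $[0,T]$ and $h(T)=k_1$.

Put $\varepsilon=1$ in case (S) and $\varepsilon=-1$ in case (G). Define

$$G(r)=\varepsilon(F(r)+f),\qquad v=-\varepsilon h_t=\beta G(r),\qquad \phi=\varepsilon\frac{k_0-k_1}{T}=\frac1T\int_0^Tv\,dt.$$

Thus $v$ is the speed and $\phi$ is the observed mean speed. We write $r_i=r[k_i]$ and $G_i=G(r_i)$. At the final time $\mathcal L=\beta\mathcal L_1$, where $\mathcal L_1w=\operatorname{tr}(r_1^{-1}\Sigma r_1^{-1}r[w])$ depends only on the data.

Differentiating (2) in time, and evaluating it at $t=T$, we get

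$$v_t=\mathcal Lv,\qquad \beta=v(T)/G_1.\tag{3}$$

The maximum principle gives $v\ge\min v(0)>0$. If $\beta\in C^{m+\alpha}$, then $v(T)\in C^{m+2+\alpha}$ by the first equation, and so $\beta\in C^{m+2+\alpha}$ by the second. Hence **every solution is smooth**.

**Remark 2.1.** Positivity of $v$ shows that admissibility is necessary for solvability if $f\ge0$, and also if $\kappa_\sigma+f<0$ on $\partial K_0$.

Multiplying $\beta$ by a constant rescales time, so we may assume $T\le1$. Let $\mathcal D_\Lambda$ be the set of admissible data with $0<T\le1$ and

$$\|k_0\|_{C^5}+\|\phi\|_{C^5}\le\Lambda,\qquad \phi,\ G_0,\ G_1\ge\Lambda^{-1},\qquad r_0,\ r_1\ge\Lambda^{-1}I.$$

In Sections 3 and 4 we fix $\alpha=1/2$. The constants $c,C>0$ there depend only on $n,\sigma,f,\Lambda$. In particular they do not depend on $\beta$ or $T$.

### 2.3. Two differential inequalities

Both lemmas below concern smooth solutions of (2) with $v>0$ and are proved in the Appendix. The first is a form of the Harnack inequality of [1, 12].

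**Lemma 2.1.** *If $G\ge\theta F$ on $\mathbb S\times[0,T]$ for a constant $\theta>0$, then $\varepsilon v_t\ge-v/(2\theta t)$.*

**Lemma 2.2.** *Let $B=\sqrt\beta\,\Sigma^{1/2}$. Then*

$$(\partial_t-a^{ij}\nabla_i\nabla_j)\operatorname{tr}r\le2|B|\,|\Delta B|\,|r^{-1}|+|f|\,|\Delta\beta+d\beta|.$$

## 3. A priori estimates for the mobility

Throughout this section $\beta$ is any solution for data in $\mathcal D_\Lambda$.

### 3.1. Upper and lower bounds

**Proposition 3.1.** *On $\mathbb S\times(0,T]$ we have*

$$c\le\beta\le C,\qquad c\le v\le C,\qquad r\ge cI,\qquad \varepsilon v_t\ge-C/t.$$

*Proof.* Consider first case (S). Here $G\ge F$, so $\sqrt t\,v$ is nondecreasing by Lemma 2.1. Hence $\phi\le2v(T)=2\beta G_1$, which gives $\beta\ge c$ and $v\ge c$.

Let $\bar h=T^{-1}\int_0^Th\,dt$. From $T^2\le\int_0^Tv\,dt\int_0^Tv^{-1}dt$ and $1/G\le1/F\le C\operatorname{tr}r$ we obtain

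$$\beta\le\frac\phi T\int_0^T\frac{dt}{G}\le C(\Delta\bar h+d\bar h).$$

Test this inequality with a cutoff function at scale $\sqrt T$ and integrate by parts. Since $|\bar h-k_0|\le CT$, the mean of $\beta$ over any ball of radius $\sqrt T$ is at most $C$. The same is then true of $v(T)$.

By Lemma 2.1, $\mathcal L_1v(T)\ge-G_1/(2T)$. The local maximum principle [10, Theorem 9.20] bounds $v(T)$ at the centre of such a ball by a constant times its mean, plus $CT\cdot\max G_1/(2T)$. Therefore $v(T)\le C$ and $\beta\le C$.

Now $v(0)\le C$ and $\operatorname{tr}a\le C\beta F^2\le Cv^2$. Comparison with the equation $y'=Cy^3$ gives $v\le C$ for $t\le c$. For later times we use $v(t)\le\sqrt{T/t}\,v(T)$. The remaining claims follow from $F\le v/\beta$ and Lemma 2.1.

In case (G) we have $0<G<|f|$ and $F<|f|$. Hence $r\ge cI$, $\beta\ge\phi/|f|$ and $v\ge c$. For the upper bound we use a comparison in the spirit of Bénilan and Crandall [3]. Since $G$ is concave,

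$$(\partial_t-\mathcal L)(h-k_0)=v-\beta G'(r)[r-r_0]\ge\beta G_0\ge cv=(\partial_t-\mathcal L)(ctv).$$

Thus $ctv\le h-k_0$. At $t=T$ this gives $\beta\le C$. Consequently $v\le C$ and $G=v/\beta\ge cF$, so Lemma 2.1 applies. ∎

### 3.2. Regularity at the final time

We do not yet have an upper bound for $r$, so (3) could be degenerate. The next lemma excludes this near $t=T$.

**Lemma 3.1.** *Assume $0<\rho\le\sqrt T$ and $|\nabla\beta|\le1/\rho$.*

*(i) If $r\le C_1I$ on $\mathbb S\times J$ for an interval $J\subset[0,T]$, then $\|r\|_{\alpha;\rho}$ is bounded there by a constant depending only on $C_1,n,\sigma,f,\Lambda$.*

*(ii) We have $\|v(T)\|_{2+\alpha;\rho}+\|\beta\|_{2+\alpha;\rho}\le C$.*

*Proof.* By Proposition 3.1, the moving hypersurface $\Gamma_t$ has bounded speed and principal curvatures in $(0,C]$. By Blaschke's rolling theorem it has an interior tangent ball of radius $c$ at every point.

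Fix $p\in\Gamma_{t_0}$. For $|t-t_0|\le c$, the part of $\Gamma_t$ near $p$ is then a graph over a ball of radius $c$ in the tangent plane at $p$. The graph function $u(y,t)$ satisfies

$$|Du|+|D^2u|+|u_t|\le C,\qquad |u|\le C(|y|^2+|t-t_0|).$$

By interpolation, $Du$ is Lipschitz in the parabolic distance. Equation (1) becomes

$$u_t=\beta(\nu(Du))\Big(A^{ij}(Du)u_{ij}+f\sqrt{1+|Du|^2}\Big),$$

where $A$ is smooth, positive definite and determined by $\sigma$. This equation is uniformly parabolic, and its coefficients have parabolic Lipschitz constant at most $C/\rho$.

Apply the Schauder estimates at scale $\rho$. They hold up to $t=0$ because $k_0$ is controlled. For the Weingarten map $\mathcal W$, regarded as an $n\times n$ matrix, they give

$$|\mathcal W(p,t)-\mathcal W(p',t')|\le C\rho^{-\alpha}\big(|p-p'|+|t-t'|^{1/2}\big)^\alpha.\tag{4}$$

Under the hypothesis of (i), $\nabla^2h$ and $h_t$ are bounded. So the boundary point $\nabla h+h\nu$ with normal $\nu$ is Lipschitz in the parabolic distance. The matrix $r^{-1}$ is the Weingarten map at this point, and (i) follows from (4).

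Every point of $\Gamma_t$ lies within $C(T-t)$ of $\Gamma_T$, whose principal curvatures are at least $c$. By (4), $r\le CI$ on $[T-c\rho^2,T]$. By (i), equation (3) is uniformly parabolic on this interval, with coefficients bounded in $\|\cdot\|_{\alpha;\rho}$. The interior Schauder estimate for $v$ and the identity $\beta=v(T)/G_1$ give (ii). ∎

### 3.3. A Liouville lemma and the gradient estimate

**Lemma 3.2.** *Let $\psi\in C^2(\mathbb R^d)$ be bounded, with $\Delta\psi\le0$ and $\inf\psi=0$. Let $D(y,s)$ be locally Lipschitz on $\mathbb R^d\times[0,\infty)$, with $|D|\le Cs$ and $|\nabla_yD|\le C\sqrt s$. If*

$$\psi\le D_s\le\psi-C\Delta D$$

*in the sense of distributions, then $\psi\equiv0$.*

*Proof.* For any $y$ we have $B_R(0)\subset B_{R+|y|}(y)$. By superharmonicity, the mean of $\psi$ over $B_R(0)$ is at most $(1+|y|/R)^d\psi(y)$. Since $\inf\psi=0$, these means tend to $0$ as $R\to\infty$.

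Put $\chi_R(y)=R^{-d}\exp(-\sqrt{1+|y|^2/R^2})$. Then $\int\psi\chi_R\to0$ and $|\Delta\chi_R|\le CR^{-2}\chi_R$. As $D\ge s\psi\ge0$, we get

$$\frac d{ds}\int D\chi_R\le\int\psi\chi_R+\frac C{R^2}\int D\chi_R.$$

Gronwall's inequality yields $R^{-2}\int D(\cdot,R^2)\chi_R\to0$. So the nonnegative functions $y\mapsto R^{-2}D(Ry,R^2)$ tend to $0$ in $L^1_{\rm loc}$. They are uniformly Lipschitz, and hence tend to $0$ locally uniformly. For each fixed $y$ it follows that $\psi(y)\le R^{-2}D(y,R^2)\to0$. ∎

**Proposition 3.2.** *We have $|\nabla\beta|\le C/\sqrt T$.*

*Proof.* Otherwise there are data in $\mathcal D_\Lambda$ and solutions $\beta_j$ such that $\rho_j=1/\max|\nabla\beta_j|$ satisfies $\rho_j^2/T_j\to0$. Let the maximum be attained at $\nu_j$. We mostly omit the index $j$.

Introduce the variables

$$\nu=\exp_{\nu_j}(\rho E_jy),\qquad t=T-\rho^2s.$$

The linear maps $E_j$ are bounded, have bounded inverses, and are chosen so that $\rho^2\mathcal L_1\to\Delta_y$, with convergence of the coefficients in $C^2_{\rm loc}$. Define

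$$Y_j(y)=v(\nu,T),\qquad U_j(y,s)=\rho^{-2}\int_t^Tv(\nu,t')\,dt'=\varepsilon\rho^{-2}\big(h(\nu,t)-k_1(\nu)\big).$$

By Lemma 3.1, a subsequence of $Y_j$ converges in $C^2_{\rm loc}$ to a bounded function $Y$. By (3) and the choice of $\rho$ we have $\nabla Y(0)\ne0$. Proposition 3.1 gives $\varepsilon\mathcal L_1v(T)\ge-C/T$, so

$$\Delta(\varepsilon Y)\ge0.\tag{5}$$

We have $0\le\partial_sU_j\le C$. The function $h(t)-k_1$ is bounded in modulus by $C\rho^2s$. Its Hessian is at least $-CI$, because $r[h]>0$. Taylor's formula along geodesics bounds its gradient by $C\rho\sqrt s$. Hence a subsequence of $U_j$ converges locally uniformly to a function $U$ with $0\le U\le Cs$ and $|\nabla_yU|\le C\sqrt s$.

Convexity of $F$ gives

$$\mathcal L_1(h(t)-k_1)\ge F(r_1)-F(r(t))=\frac{\varepsilon(v(T)-v(t))}\beta.$$

Proposition 3.1 gives $\varepsilon(v(T)-v(t))\ge-C\log(T/t)$, and this lower bound tends to $0$ for bounded $s$. Using $c\le\beta\le C$, we obtain in the limit

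$$0\le\varepsilon(Y-U_s)\le C\Delta(\varepsilon U).\tag{6}$$

Let $M=\sup(\varepsilon Y)$, $\psi=M-\varepsilon Y$ and $D=Ms-\varepsilon U$. Then $D_s=\psi+\varepsilon(Y-U_s)$. By (5) and (6), Lemma 3.2 applies. Thus $Y$ is constant, a contradiction. ∎

**Theorem 3.1.** *Every solution for data in $\mathcal D_\Lambda$ satisfies, on $\mathbb S\times[0,T]$,*

$$\beta\ge c,\qquad cI\le r\le CI,\qquad \|\beta\|_{2+\alpha;\sqrt T}+\|r\|_{\alpha;\sqrt T}+\|v\|_{2+\alpha;\sqrt T}\le C.$$

*Proof.* By Proposition 3.2, Lemma 3.1(ii) applies with $\rho=c\sqrt T$ and bounds $\beta$. The right-hand side in Lemma 2.2 is then at most $C/T$. So $\operatorname{tr}r\le C$ on $[0,T]$ by the maximum principle. Lemma 3.1(i) now bounds the Hölder norm of $r$. Finally, the Schauder estimate for (3) with initial value $\beta G_0$ bounds $v$. ∎

## 4. Uniqueness and stability for short observation times

**Lemma 4.1.** *As $T\to0$, we have*

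$$\sup_{\mathbb S\times[0,T]}\big(|v-\phi|+|r-r_0|\big)\to0,$$

*uniformly over all data in $\mathcal D_\Lambda$ and all their solutions. In particular $\beta-\phi/G_0\to0$ uniformly.*

*Proof.* The function $\zeta=v/\phi$ has time average $1$ at every point, and it solves

$$\zeta_t=a^{ij}\nabla_i\nabla_j\zeta+2\phi^{-1}a^{ij}\nabla_i\phi\,\nabla_j\zeta+\phi^{-1}(\mathcal L\phi)\,\zeta.$$

The coefficients are bounded, and $\zeta(0)/\zeta(T)=G_0/G_1=1+O(T)$. The maximum principle therefore gives

$$\min\zeta(T)-CT\le\zeta\le\max\zeta(T)+CT.$$

Take any sequence with $T\to0$, and rescale by $\rho=\sqrt T$ around a maximum point of $\zeta(T)$. By Theorem 3.1, a subsequence converges on $\mathbb R^d\times[0,1]$ to a solution of a uniformly parabolic equation without lower order terms. The limit attains its supremum at $(0,1)$, so it is constant by the strong maximum principle. Its time average is $1$. Hence $\max\zeta(T)\to1$. The minimum is treated in the same way, so $\zeta\to1$ uniformly.

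It follows that $(h-k_0+\varepsilon t\phi)/T\to0$ uniformly. The rescaled Hessian of this function is bounded in $C^\alpha$. Interpolation gives $r-r_0\to0$. ∎

Let $\beta^1,\beta^2$ be solutions for data $(k_0,k_1^1,T)$ and $(k_0,k_1^2,T)$ in $\mathcal D_\Lambda$. Denote their flows by $h^1,h^2$ and their mean speeds by $\phi^1,\phi^2$. Then $w=h^1-h^2$ and $g=\beta^1-\beta^2$ satisfy

$$w_t=\tilde{\mathcal L}w-\varepsilon G(r[h^2])\,g,\qquad w(0)=0,\tag{7}$$

where

$$\tilde{\mathcal L}w=-\beta^1\int_0^1F'\big(r[\lambda h^1+(1-\lambda)h^2]\big)\big[r[w]\big]\,d\lambda.$$

When $\beta^1=\beta^2$, equation (7) with an arbitrary $g$ is the linearization of (2) with respect to $\beta$.

**Lemma 4.2.** *There is $T_0=T_0(n,\sigma,f,\Lambda)>0$ with the following property. If $T\le T_0$, then for every $g\in C^\alpha(\mathbb S)$ the solution of (7) satisfies*

$$\|g\|_{\alpha;\sqrt T}\le CT^{-1}\|w(T)\|_{2+\alpha;\sqrt T}.$$

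*Proof.* Suppose not. Rescale with $\rho=\sqrt T$ and divide $w$ by $T$. We obtain a sequence with $T\to0$, $\|g\|_{C^\alpha}=1$ and $\|w(1)\|_{C^{2+\alpha}}\to0$.

By Theorem 3.1 and the identity $r_t=-\varepsilon r[v]$, the rescaled coefficients of (7) and their time derivatives are bounded in $C^\alpha$. So $w$ is bounded in $C^{2+\alpha}$. As $g$ does not depend on time, we may take difference quotients of (7) in time. The interior Schauder estimate then bounds $w_t(1)$ in $C^{2+\alpha}$.

Equation (7) at the final time now expresses $g$ as the sum of a function tending to $0$ in $C^\alpha$ and a function bounded in $C^{2+\alpha}$. Since $\|g\|_{C^\alpha}=1$, interpolation gives $\max|g|\ge c$.

Centre the coordinates at a maximum point of $|g|$ and pass to a limit. By Lemma 4.1 the limit coefficients are constant. After a linear change of variables we obtain bounded functions $w$ and $g\not\equiv0$ such that

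$$w_t=\Delta w+c_0g\ \text{ on }\mathbb R^d\times[0,1],\qquad w(0)=w(1)=0,\qquad c_0\ne0.$$

Thus $\int_0^1e^{t\Delta}g\,dt=0$. The Fourier multiplier of this operator is $(1-e^{-|\xi|^2})/|\xi|^2$. Its reciprocal is smooth and has polynomially bounded derivatives. Hence $g=0$ as a tempered distribution, a contradiction. ∎

**Theorem 4.1.** *Data in $\mathcal D_\Lambda$ with $T\le T_0$ have at most one solution. For two such sets of data with the same $k_0$ and $T$, the solutions satisfy*

$$\|\beta^1-\beta^2\|_{C^0}\le C\|\phi^1-\phi^2\|_{C^{2+\alpha}}.$$

*Proof.* Apply Lemma 4.2 with $g=\beta^1-\beta^2$ and $w(T)=-\varepsilon T(\phi^1-\phi^2)$. ∎

## 5. Solvability of the inverse problem

### 5.1. Existence for all admissible pairs

We use the Leray–Schauder fixed point index [11] in the following form. Let $X$ be a Banach space, $\Omega\subset X\times[0,1]$ an open set, and $\mathcal T:\Omega\to X$ a continuous, locally compact map. If the set $\{(\beta,\lambda):\mathcal T(\beta,\lambda)=\beta\}$ is compact, then the index of $\mathcal T(\cdot,\lambda)$ is independent of $\lambda$. For a $C^1$ map, a fixed point at which $I-D_\beta\mathcal T$ is injective is isolated and has index $\pm1$.

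**Theorem 5.1.** *Let $n\ge2$, let $\sigma$ be regular, and let $(k_0,k_1)$ be admissible. For every $T>0$ there is a positive $\beta\in C^\infty(\mathbb S)$ such that the solution of (2) exists on $[0,T]$ and satisfies $h(T)=k_1$. Moreover:*

*(i) If $\sigma,k_0,k_1$ are invariant under a subgroup of $O(n)$, then $\beta$ can be chosen invariant.*

*(ii) For fixed $k_0$ and $T$, and for a $C^\infty$-open and dense set of admissible $k_1$, the number of solutions is finite and odd.*

*Proof.* By rescaling time, it suffices to treat one value of $T$.

Let $\hat h$ be the flow from $k_0$ with mobility $1$. For all small $T$, the data $(k_0,\hat h(T),T)$ lie in one class $\mathcal D_\Lambda$. Fix such a $T$ with $T\le T_0$, and put

$$k^\lambda=(1-\lambda)\hat h(T)+\lambda k_1,\qquad 0\le\lambda\le1.$$

Every pair $(k_0,k^\lambda)$ is admissible; in case (G) this uses the convexity of $F$. By compactness of $[0,1]$, all the data $(k_0,k^\lambda,T)$ lie in one class $\mathcal D_{\Lambda'}$.

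Let $X=C^{2+1/4}(\mathbb S)$. Write $\mathcal S(\beta)=h_\beta(T)$ for the final state. It is defined on an open set of positive functions in $X$. Let $\Omega$ be the set of $(\beta,\lambda)$ with $\|\mathcal S(\beta)-k^\lambda\|_{C^2}<\delta$. We take $\delta$ so small that $r[k]$ and $G(r[k])$ are uniformly positive for all $k$ within $\delta$ of some $k^\lambda$. For a large constant $N$ define

$$\mathcal T(\beta,\lambda)=\frac{v_\beta(T)}{G(r[k^\lambda])}\exp\big(\varepsilon N(\mathcal S(\beta)-k^\lambda)\big).$$

Since $v_\beta(T)=\beta G(r[\mathcal S(\beta)])$, this is a smooth map into $X$. By the equation $v_t=\mathcal Lv$, it is locally bounded in $C^{4+1/4}$. Hence it is locally compact.

Let $w=\mathcal S(\beta)-k^\lambda$. Taking logarithms, we see that $\mathcal T(\beta,\lambda)=\beta$ is equivalent to

$$Nw-\operatorname{tr}(\tilde a\,r[w])=0.$$

Here $\tilde a$ is the mean of $r^{-1}\Sigma r^{-1}/G(r)$ over the segment from $r[k^\lambda]$ to $r[\mathcal S(\beta)]$. Choose $N$ larger than a uniform bound for $\operatorname{tr}\tilde a$. The maximum principle then forces $w=0$. So the fixed points are exactly the solutions for $(k_0,k^\lambda,T)$.

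The set of all fixed points is compact. Indeed, by Theorem 3.1 any sequence of them is bounded in $C^{2+1/2}$ and bounded away from zero. A subsequence converges in $X$. The corresponding flows converge to a solution of (2) with $cI\le r\le CI$. So the limit is again a fixed point.

At a fixed point, with $\mathcal L_1$ and $G_1$ formed from $k^\lambda$, we have

$$(I-D_\beta\mathcal T)g=-\varepsilon\beta\,(N-G_1^{-1}\mathcal L_1)\,D\mathcal S(\beta)g.\tag{8}$$

The operator $N-G_1^{-1}\mathcal L_1:C^{4+1/4}\to X$ is an isomorphism.

For $\lambda=0$, the only fixed point is $\beta\equiv1$ by Theorem 4.1. By Lemma 4.2 and (8), $I-D_\beta\mathcal T$ is injective there. So the index is $\pm1$ for every $\lambda$, and a fixed point exists for $\lambda=1$. It is smooth by Section 2.2. The same argument in the subspace of invariant functions proves (i).

It remains to prove (ii). By (8), $D\mathcal S$ is Fredholm of index zero at every solution. Call $k_1$ good if $D\mathcal S$ is invertible at all its solutions. For good $k_1$ the solutions are finite in number, and their indices $\pm1$ add up to $\pm1$. So their number is odd. By the compactness argument above, good data form an open set.

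To see that they are dense, note that $D_\beta\mathcal T$ takes values in $C^4$, and hence in the closure of $C^\infty$ in $X$. Together with (8), this shows that the cokernel of $D\mathcal S$ is spanned by smooth functions. Choose a finite-dimensional space $E\subset C^\infty$ that spans the cokernels at all points of the compact solution set for $k_1$. Near that set, $\mathcal S^{-1}(k_1+E)$ is a smooth manifold of dimension $\dim E$. By compactness, it contains all solutions for $k_1+e$ when $e\in E$ is small. Sard's theorem, applied to $\mathcal S$ on this manifold, shows that $k_1+e$ is good for almost all small $e$. ∎

### 5.2. Application to Finsler metrics in the plane

For $n=2$ we have $\kappa_\sigma=(\sigma+\sigma'')\kappa$. As in [17], a positive regular $\sigma$ describes a Finsler metric that need not be symmetric.

**Corollary 5.1.** *Let $K_1\subset\operatorname{int}K_0$ be regular bodies in $\mathbb R^2$, and let $T>0$.*

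*(i) There is a positive regular $\sigma$ such that $V=\sigma\kappa_\sigma$ carries $K_0$ to $K_1$ in time $T$.*

*(ii) If both bodies are invariant under the rotation by $2\pi/m$ about the origin, for an integer $m\ge2$, then the same holds for the law $V=\kappa_\sigma$.*

*Proof.* Theorem 5.1 provides a law $V=\beta\kappa$ that joins the two bodies. Gage and Li [9] proved that for every smooth positive $\beta$ on the circle, the equation $\sigma(\sigma+\sigma'')=\beta$ has a positive solution. This gives (i).

In (ii) choose $\beta$ invariant. Its Fourier coefficients of order $\pm1$ vanish, so $\sigma+\sigma''=\beta$ has an invariant solution. This solution is the support function of a rotation-invariant convex body, and so it is positive. ∎

## 6. An example of nonuniqueness

In this section $n=2$ and the law is $V=\beta\kappa$. All bodies are symmetric about the origin.

We first construct a polygonal example. A very thin polygon needs a long logarithmic time to become thick, and this time is sensitive to the mobility of its long sides. A suitable final polygon can therefore be reached in two ways. For one anisotropy it is a transient state just after the thin phase. For another it is nearly the limiting shape.

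### 6.1. Crystalline motion of hexagons and octagons

Let $u_0=(3,-2)$, $u_1=(1,0)$, $u_2=(0,1)$ and $u_3=(1,1)$. Consider octagons $\{x:|x\cdot u_i|\le h_i\}$ whose sides have lengths $|u_i|l_i>0$. Then

$$l_0=\frac{h_1}2+\frac{h_2}3-\frac{h_0}6,\quad l_1=h_3+\frac{h_0}2-\frac{5h_1}2,\quad l_2=h_3+\frac{h_0}3-\frac{5h_2}3,\quad l_3=h_1+h_2-h_3.\tag{9}$$

The area $A$ satisfies $\partial A/\partial h_i=2l_i$, and

$$2h_0=2l_1+3l_2+5l_3,\qquad A=\sum h_il_i=2h_0l_0+l_1l_2+l_2l_3+l_3l_1.\tag{10}$$

For hexagons we use only the indices $1,2,3$, and we put $h_0=3h_1+2h_2$ and $l_0=0$. Then $l_1=h_2+h_3-h_1$, and similarly for $l_2$ and $l_3$. In both cases the linear map $h\mapsto l(h)$ is symmetric and invertible, with nonnegative off-diagonal entries.

Given *weights* $\gamma_i>0$ with $\sum\gamma_i=1$, the crystalline flow is

$$\dot h_i=-v_i,\qquad v_i=\gamma_i/l_i.\tag{11}$$

It satisfies $\dot A=-2$. Define the logarithmic time $\tau=\frac12\log(A(0)/A(t))$ and the area fractions $\mu_i=h_il_i/A$. Then $\sum\mu_i=1$ and

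$$\frac d{d\tau}\log\frac{h_i}{\sqrt A}=1-\frac{\gamma_i}{\mu_i}.\tag{12}$$

Two opposite sides span a parallelogram of area $2h_il_i<A$, so $\mu_i<1/2$. We write $\omega=h_0/\sqrt A$ for the normalized width in the direction $u_0$.

Böröczky, Lutwak, Yang and Zhang [4] proved that two origin-symmetric planar convex bodies with the same cone-volume measure are either equal or are parallelograms. Hence **our hexagons and octagons are determined by $\mu$ and $A$**.

The next lemma is a uniform version of known convergence results. Its proof uses the entropy method of [7, 8, 18].

**Lemma 6.1.** *(i) The solution of (11) exists, with all $l_i>0$, until $A=0$. If $l(v)\ge0$ initially, then this persists, and all $l_i$ are nonincreasing.*

*(ii) Let $\gamma$ range over a compact set of weights with all $\gamma_i<1/2$. Let the initial polygons have uniformly bounded $R=\operatorname{diam}/\sqrt A$. Then $\mu\to\gamma$ uniformly as $\tau\to\infty$. The polygons scaled to unit area converge to the polygon $W_\gamma$ with $A=1$ and $\mu=\gamma$.*

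*Proof.* (i) Put $b_i=\dot v_i/v_i=l_i(v)/l_i$. Then $\dot b_i=l_i(bv)/l_i+b_i^2$, where $(bv)_k=b_kv_k$. At an index where $b_i$ is minimal, the right-hand side is at least $2b_i^2$. Hence $b\ge0$ is preserved, and in any case $b\ge-1/(2t)$.

So $z=v+h/(2t)$ satisfies $l(z)\ge0$, and

$$\sum h_il_i(z)=\sum z_il_i=1+\frac A{2t}.$$

While $A$ stays away from zero, so do the $h_i$. Away from $t=0$ this bounds $l(z)$, hence $z$ and $v$. Thus no $l_i$ can vanish.

(ii) Let $E_\gamma=\sum\gamma_i\log(h_i/\sqrt A)$, now allowing polygons with vanishing sides. All the numbers $h_i/\sqrt A$ are at least $c/R$, and all but possibly one are at least $cR$. Thus, with an absolute constant $C$,

$$E_\gamma\ge(1-2\max\gamma_i)\log R-C.\tag{13}$$

So $E_\gamma$ attains its minimum. The area of an intersection of strips is a $C^1$ function of their widths, and differentiation gives $\mu=\gamma$ at a minimizer. By [4], the minimizer $W_\gamma$ of unit area is unique. By (12),

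$$\frac{dE_\gamma}{d\tau}=-\sum\frac{(\gamma_i-\mu_i)^2}{\mu_i}\le-|\gamma-\mu|^2.$$

Take any sequence of flows as in the statement, with weights $\gamma^j\to\gamma$ and times $\tau_j\to\infty$. By (13), the entropies and the normalized polygons stay bounded. So there are times $\tau_j'\le\tau_j$ at which $\mu-\gamma^j\to0$. At those times the normalized polygons converge to $W_\gamma$. By monotonicity, the entropies at $\tau_j$ tend to $\min E_\gamma$. Hence the normalized polygons at $\tau_j$ also converge to $W_\gamma$. ∎

**Lemma 6.2.** *Let a hexagon with $(l_1,l_2,l_3)$ proportional to $l^*=(9/2,\,10/3,\,9/5)$ evolve with the weights $(9,10,9)/28$. Then $\omega(t_1)>\omega(t_2)$ for some $0<t_1<t_2$.*

*Proof.* The limiting shape has $l$ proportional to $(4,5,4)$. Rescale time so that the weights are $(9,10,9)$, and put

$$m=l_1+l_3,\qquad p=5m-8l_2,\qquad q=l_1-l_3.$$

Initially $p,q>0$. From $\dot l_1=v_1-v_2-v_3$, its analogues, and $4l_1l_3\le m^2$, we get

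$$\dot q=-\frac{18q}{l_1l_3},\qquad \dot p=\frac{72m}{l_1l_3}-\frac{180}{l_2}\ge\frac{288}m-\frac{180}{l_2}=-\frac{36p}{ml_2}.$$

So $p$ and $q$ stay positive. At $l=(4,5,4)$ we have $18/(l_1l_3)=9/8$ and $36/(ml_2)=9/10$. Therefore $\frac d{d\tau}\log(q/p)\le-c<0$ for large $\tau$, and $q/p\to0$.

The vector $l$ is proportional to $(1+q/m,\ 5/4-p/(4m),\ 1-q/m)$. For $l=(1,x,1)$, formula (10) gives $2\omega=(3x+7)/\sqrt{1+2x}$. Its derivative has the sign of $3x-4$, which is negative at $x=5/4$. Hence, with $\omega_\infty=\lim\omega$,

$$\omega=\omega_\infty+(c_1+o(1))\,p/m,\qquad c_1>0.$$

So $\omega$ approaches its limit from above. ∎

### 6.2. Two crystalline motions with the same end states

**Proposition 6.1.** *There are octagons $P^0,P^1$, a time $T$ and a closed ball $\mathcal B$ of weights with the following property. The set of weights for which (11) carries $P^0$ to $P^1$ in time $T$ contains a point $\gamma'$ inside $\mathcal B$ and a point $\gamma^*$ outside $\mathcal B$, but no point of $\partial\mathcal B$.*

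*Proof.* For small $\eta>0$ and $L\ge1$, let

$$\gamma^*=\frac{(\eta,9,10,9)}{28+\eta},$$

and let $P_L$ be the octagon with $l=(L,l^*)$.

*Step 1: the flow passes close to the hexagon of Lemma 6.2.* Let $P_L$ evolve with the weights $\gamma^*$. Initially $v$ is proportional to $(\eta/L,2,3,5)$, so $l(v)\ge0$ by (9). By Lemma 6.1 this persists.

By (13), the polygons $W_{\gamma^*}$ are bounded uniformly in $\eta$. So they have $l_0=\gamma_0^*/h_0\le C\eta$. Initially $l_0/\sqrt A\ge1/8$. Hence, for small $\eta$, there is a time at which $l_0=\sqrt{\eta A}$. Rescale the flow parabolically so that $A=1$ at this time.

At this time $v_0\le\sqrt\eta$. The inequalities $l_i(v)\ge0$, $i=1,2,3$, give

$$|v_1-\tfrac25v_3|\le\tfrac15v_0,\qquad |v_2-\tfrac35v_3|\le\tfrac15v_0.$$

As $\eta\to0$, the number $v_3$ stays away from $0$ and $\infty$. Otherwise $l_1,l_2,l_3$ would all tend to $\infty$, or all to $0$, contradicting $A=1$ by (10). Thus $(l_1,l_2,l_3)$ tends to a multiple of $l^*$, uniformly in $L$.

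Afterwards $l_0\le\sqrt\eta$. So $(h_1,h_2,h_3)$ solves the hexagonal system with errors $O(\sqrt\eta)$ in the side lengths and weights, and $h_0=3h_1+2h_2-6l_0$. By Gronwall's inequality, the flow converges to that of Lemma 6.2 on $[0,t_2]$ as $\eta\to0$, uniformly in $L$.

*Step 2: choice of the final octagon.* Fix $\eta<1$ so small that, for every $L$, the quantity $\log\omega$ drops by a fixed amount between $t_1$ and $t_2$. By (12), at some intermediate time $\mu_0\le\gamma_0^*-c$, with $c>0$ independent of $L$. Let $Q_L$ be the octagon at this time, in the original scale. Let $\tau_L$ be the logarithmic time elapsed from $P_L$ to $Q_L$.

Scaled to unit area, the octagons $Q_L$ are bounded and have $l_1,l_2,l_3\ge c$. They also have $l_0\ge c\eta$, because $v_0\le3v_1+2v_2$. So along a sequence $L\to\infty$ we have $\mu(Q_L)\to\bar\gamma$, where $0<\bar\gamma_i<1/2$ and $\bar\gamma_0<\gamma^*_0$. Let $\mathcal B$ be a closed ball of weights centred at $\bar\gamma$ on which these strict inequalities hold.

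*Step 3: duration of the thin phase.* By (10), every octagon satisfies $l_1,l_2,l_3\le h_0$ and $0\le\frac12-\mu_0\le\frac32\omega^2$. Hence there is $\omega_*>0$ such that, for all weights with $\gamma_0\le\gamma_0^*$,

$$\frac{d\log\omega}{d\tau}=1-2\gamma_0+O(\omega^2)\ge\frac12\qquad\text{while }\omega\le\omega_*.$$

Let $\omega_L=\omega(P_L)$, which tends to $0$. The flow from $P_L$ first reaches $\omega=\omega_*$ at

$$\tau=\frac{\log(1/\omega_L)}{1-2\gamma_0}+O(1).\tag{14}$$

At that moment $\operatorname{diam}/\sqrt A$ is bounded in terms of $\omega_*$, by (10).

For the weights $\gamma^*$, the width $\omega$ is decreasing at $\tau_L$. So $\tau_L$ exceeds the time (14) computed with $\gamma_0^*$. For $\gamma\in\mathcal B$ we have $\gamma_0\le\gamma_0^*-c$. Therefore $\tau_L$ exceeds the time (14) for $\gamma$ by an amount that tends to infinity, uniformly on $\mathcal B$.

Let $\Psi_L(\gamma)$ be the vector $\mu$ at logarithmic time $\tau_L$ for the flow from $P_L$ with weights $\gamma$. By Lemma 6.1(ii), $\Psi_L$ tends to the identity uniformly on $\mathcal B$.

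For large $L$, the equation $\Psi_L(\gamma)=\mu(Q_L)$ thus has no solution on $\partial\mathcal B$. It has a solution $\gamma'\in\mathcal B$, by Brouwer's theorem applied to $\gamma\mapsto\gamma-\Psi_L(\gamma)+\mu(Q_L)$. All the flows lose area at the same rate, so equal logarithmic times mean equal times and equal areas. By [4], the equation holds exactly when the flow ends at $Q_L$. Take $P^0=P_L$ and $P^1=Q_L$. ∎

### 6.3. Passage to smooth curves

Let $\nu_i=u_i/|u_i|$. To weights $\gamma$ we associate the measure $\mathfrak m_\gamma=\sum\gamma_i(\delta_{\nu_i}+\delta_{-\nu_i})$. We write $S_K$ for the length measure of $K$ on the circle of normals. It depends weakly continuously on $K$.

By Gage's theorem [8], if $\beta$ is smooth, positive and even, then the flow $V=\beta\kappa$ from a regular body stays regular until its area vanishes. Along this flow

$$v\,dS_{K(t)}=\beta\,d\nu,\qquad \dot A=-\int\beta\,d\nu.\tag{15}$$

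**Lemma 6.3.** *Let $P^0,P^1,T$ be as in Proposition 6.1. Let $K_j(t)$ be regular symmetric flows with smooth, positive, even mobilities $\beta_j$. Assume that $K_j(0)\to P^0$, and that $\beta_jd\nu$ converges weakly to a measure $\mathfrak m$ of mass $2$.*

*(i) If $K_j(T)\to P^1$, then $\mathfrak m$ is supported on the points $\pm\nu_i$.*

*(ii) If $\mathfrak m=\mathfrak m_\gamma$ for some weights $\gamma$, then $K_j(T)$ converges to the solution of (11) from $P^0$ at time $T$.*

*Proof.* For large $j$ the areas are bounded below on $[0,T]$. So the flows exist there, and the bodies contain a fixed disc centred at the origin.

Lemma 2.1 says that $\sqrt t\,v_j$ is nondecreasing. Equivalently, $z_j=v_j+h_j/(2t)$ satisfies $r[z_j]\ge0$. So $z_j$ is the support function of a symmetric body. By (15), the mixed area of this body with $K_j(t)$ is bounded for $t\ge t_0>0$. Hence the body itself is bounded. It follows that $v_j(\cdot,t)$ is uniformly bounded and uniformly Lipschitz for $t\ge t_0$. In particular $\beta_jd\nu\le C\,dS_{K_j(T)}$, which proves (i).

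For (ii), use the theorems of Helly and Arzelà–Ascoli. Along a subsequence, for every $t\in(0,T]$, we have $K_j(t)\to K(t)\subset P^0$ and $v_j(t)\to v(t)$ uniformly. In the limit,

$$h_t=-v,\qquad v\,dS_{K(t)}=\mathfrak m_\gamma,\qquad 2tv\ge h_{P^0}-h.$$

The second relation gives $v(\pm\nu_i,t)>0$, so $K(t)\subset\operatorname{int}P^0$. The third then gives $v>0$ everywhere. Hence $S_{K(t)}$ is supported exactly on the points $\pm\nu_i$. So $K(t)$ is an octagon that solves (11) for $t>0$.

Its area is $A(P^0)-2t$, so $K(t)\to P^0$ as $t\to0$. Uniqueness for the system (11) identifies the limit. ∎

**Theorem 6.1.** *There are a regular origin-symmetric body $K_0\subset\mathbb R^2$, a time $T>0$ and two different smooth, positive, even functions $\beta,\tilde\beta$ with the following property. The flows $V=\beta\kappa$ and $V=\tilde\beta\kappa$ from $K_0$ are regular on $[0,T]$ and coincide at time $T$.*

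*Proof.* Suppose not. By Theorem 5.1(i), every admissible symmetric pair then has exactly one even solution for each $T$. By the compactness in Theorem 3.1, this solution varies continuously when the final body moves along a segment of admissible data.

Take $P^0,P^1,T,\gamma',\gamma^*$ from Proposition 6.1. Let $\mathcal B$ have centre $\bar\gamma$ and radius $\delta$. Choose regular symmetric bodies $K^0_j\to P^0$. Choose smooth, positive, even mobilities $\beta_j'$ and $\beta_j^*$ that converge weakly to $\mathfrak m_{\gamma'}$ and $\mathfrak m_{\gamma^*}$.

By Lemma 6.3(ii), both flows from $K_j^0$ end at bodies converging to $P^1\subset\operatorname{int}P^0$. For large $j$, join the two final support functions by a segment. The even solutions along this segment form a continuous path from $\beta_j'$ to $\beta_j^*$.

Fix continuous functions $\chi_i$ on the circle that equal $1$ at $\nu_i$ and $0$ at the other seven normals. Put

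$$M(\beta)=\Big(\int\beta\chi_i\,d\nu\Big)_{i=0}^3.$$

Then $M(\beta_j')\to\gamma'$ and $M(\beta^*_j)\to\gamma^*$. So the path contains a mobility $\beta_j$ with $|M(\beta_j)-\bar\gamma|=\delta$.

The final bodies for $\beta_j$ converge to $P^1$, so $\int\beta_j\,d\nu\to2$ by (15). By Lemma 6.3(i), a subsequence of $\beta_jd\nu$ converges to $\mathfrak m_\gamma$ for some $\gamma\in\partial\mathcal B$. By Lemma 6.3(ii), these weights carry $P^0$ to $P^1$ in time $T$. This contradicts Proposition 6.1. ∎

**Remark 6.1.** As in Corollary 5.1, both laws can be written in the form $V=\kappa_\sigma$ with an even $\sigma$. So two snapshots of this motion do not in general determine the Wulff shape.

## 7. Conclusions

We replaced the single benchmark shape of the inverse Wulff problem by two successive states of a moving crystal. For smooth uniformly convex bodies, in the shrinking regime (S) and the growth regime (G), every admissible pair is reproduced exactly by some smooth mobility, whatever regular surface energy is assumed. Consequently, two such shapes cannot test the shrinking model when the mobility is unknown. They do identify the mobility, stably, when the data are controlled and the observation time is short. For general observation times, the number of mobilities is generically finite and odd, and our planar example shows that uniqueness can fail. Nonconvex shapes, such as the snowflake boundaries in [17], are not covered, because the Harnack inequality used here requires convexity.

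## Appendix

*Proof of Lemma 2.1.* Put $S=r^{-1/2}\Sigma r^{-1/2}$ and $Z=r^{-1/2}r_tr^{-1/2}$. Then

$$F=\operatorname{tr}S,\qquad F'[r_t]=-\operatorname{tr}(SZ),\qquad F''[r_t,r_t]=2\operatorname{tr}(SZ^2).$$

The Cauchy–Schwarz inequality gives $F\,F''[r_t,r_t]\ge2(F'[r_t])^2$. Differentiating (2), we find $h_{tt}=-\beta F'[r_t]$ and

$$(\partial_t-\mathcal L)h_{tt}=-\beta F''[r_t,r_t]\le-\frac{2h_{tt}^2}{\beta F}.$$

Since $v_t=\mathcal Lv$, the quotient $z=h_{tt}/v$ satisfies

$$z_t\le a^{ij}\nabla_i\nabla_jz+2v^{-1}a^{ij}\nabla_iv\,\nabla_jz-2\frac GFz^2.$$

Comparison with $1/(2\theta t)$ gives $z\le1/(2\theta t)$. As $h_{tt}=-\varepsilon v_t$, this is the claim. ∎

*Proof of Lemma 2.2.* We have $\beta F=\operatorname{tr}(B^Tr^{-1}B)$, and this expression is jointly convex in $(B,r)$. Differentiate it twice along geodesics in parallel frames and discard the nonnegative second order term. This gives

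$$\Delta(\beta F)\ge2\operatorname{tr}(B^Tr^{-1}\Delta B)-a^{ij}\Delta r_{ij}.$$

Let $P=\operatorname{tr}r=\Delta h+dh$. The tensor $\nabla r$ is totally symmetric. Commuting derivatives on the unit sphere therefore gives

$$\Delta r_{ij}=\nabla_i\nabla_jP+d\,r_{ij}-P\delta_{ij}.$$

Moreover $a^{ij}r_{ij}=\beta F$ and $P_t=-(\Delta+d)(\beta F+f\beta)$. Hence

$$P_t\le a^{ij}\nabla_i\nabla_jP-P\operatorname{tr}a-2\operatorname{tr}(B^Tr^{-1}\Delta B)-f(\Delta\beta+d\beta).$$

Since $P\operatorname{tr}a\ge0$, the lemma follows. ∎
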